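# When curvature replaces bounded variance: complexity of mean-squared smooth Riemannian optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Riemannian stochastic recursive momentum (RSRM) finds an $\epsilon$-approximate stationary point with $\tilde{\mathcal O}(\epsilon^{-3})$ samples under mean-squared smoothness and bounded variance. We study what happens when the variance bound is dropped and mean-squared smoothness holds on the whole of a complete manifold, with respect to parallel transport. If the manifold is periodic, for instance homogeneous, there are two cases. Either it has a Euclidean factor, and the optimal complexity is $\Theta(\epsilon^{-4})$ given a variance bound at the initial point. Or holonomy bounds the variance, and RSRM attains $\mathcal O(\epsilon^{-3})$, which is optimal if the manifold is also Hadamard. On Hadamard manifolds with curvature comparable to $-(1+r)^{-2\alpha}$ at distance $r$, where $\alpha\in[0,1]$, the optimal complexity is $\Theta(\epsilon^{-3-\alpha})$. We also show that the largest ratio of gradient noise to smoothness is $\Theta(\log d)$ on $d$-dimensional hyperbolic space, and that the optimal complexity on $n\times n$ positive definite matrices of unit determinant is $\Theta(\sqrt n\,\epsilon^{-3})$. All rates are for small $\epsilon$. The lower bounds cover all randomized algorithms that query each sample once, at a fixed number of points.

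## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold. We seek an approximate stationary point of the smooth and possibly non-convex objective

$$F(x)=\mathbb E_\omega[f(x,\omega)],\qquad x\in\mathcal M,\tag{1}$$

using gradients of independent samples $f(\cdot,\omega)$.

Han and Gao (2020) introduced RSRM for this problem, building on the estimators of Cutkosky and Orabona (2019) and Tran-Dinh et al. (2019). It draws one sample per iteration, never restarts, and has complexity $\tilde{\mathcal O}(\epsilon^{-3})$. Their analysis places two conditions on the stochastic gradient: it is Lipschitz in mean square, and its variance is uniformly bounded. Under these conditions $\epsilon^{-3}$ is optimal in Euclidean space of large dimension (Arjevani et al. 2023). Later Riemannian work treats composite problems (Zhang 2026) and avoids vector transport on the Stiefel manifold (Yuan, Sun, and Yuan 2026).

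A uniform variance bound is restrictive on an unbounded domain, where it already fails for least squares. In Euclidean space, mean-squared smoothness lets the variance grow quadratically with the distance from the initial point. Fazla et al. (2026) prove lower bounds under such growth, with and without mean-squared smoothness, and Wu (2026) analyses SGD under distance-dependent moments. The Euclidean rate $\epsilon^{-4}$ belongs to this line of work, and we do not claim it as new.

Negative curvature is known as an obstacle to geodesically convex optimization (Hamilton and Moitra 2021; Criscitiello and Boumal 2022, 2023; Criscitiello 2026). That literature also shows that curvature restricts the behaviour of smooth convex functions. We find a restriction that needs no convexity and applies to the noise. A Lipschitz vector field must nearly return to itself after parallel transport around a short loop. If such loops rotate every direction, the field cannot be large. The two conditions of Han and Gao are therefore not independent, and the geometry decides the cost of dropping the second.

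**Table 1.** Complexity for small $\epsilon$ under global mean-squared smoothness $L$ and initial gap $\Delta$. Constants depend on the manifold in rows 2 and 3, and are independent of the dimension in the other rows.

| Manifold type | Variance bound needed | RSRM | Lower bound |
|---|---|---|---|
| Has a Euclidean factor | At the initial point | $L^2\Delta^2\epsilon^{-4}$ | Same |
| Periodic, no Euclidean factor | None | $L^2\Delta\epsilon^{-3}$ | Same if Hadamard |
| Hadamard, curvature $\asymp-(1+r)^{-2\alpha}$, $\alpha\in[0,1]$ | None | $L^2\Delta^{1+\alpha}\epsilon^{-3-\alpha}$ | Same |
| Hyperbolic space $\mathbb H^d$ | None | $L^2\Delta\epsilon^{-3}\log d$ | $L^2\Delta\epsilon^{-3}$ |
| $n\times n$ SPD, unit determinant | None | $\sqrt n\,L^2\Delta\epsilon^{-3}$ | Same |

Our **contributions**, under the assumptions and oracle of Section 2, are the following.

- We prove that smoothness bounds the variance at each point if and only if the manifold has no Euclidean factor. On periodic manifolds the bound is uniform.
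- We determine the optimal complexity on every periodic Hadamard manifold. It is $\Theta(\epsilon^{-4})$ with a Euclidean factor and a variance bound at the initial point, and $\Theta(\epsilon^{-3})$ without a Euclidean factor.
- For Hadamard manifolds whose curvature is pinched around a regular radial profile, we express the optimal complexity through that profile. Every exponent between 3 and 4 occurs, and RSRM attains each of them without logarithmic loss.
- We find the exact order, in the dimension, of the variance bound on hyperbolic space and of the complexity on symmetric positive definite (SPD) matrices of unit determinant.

Section 2 states the model and Section 3 the algorithm. Section 4 contains the general results, and Section 5 treats specific manifolds. Proofs are in the Supplementary Material.

## 2 Preliminaries

The manifold $\mathcal M$ is smooth, connected and complete, and has dimension $d$. It has a *Euclidean factor* if it is isometric to $\mathbb R\times\mathcal N$, where $\mathcal N$ may be a point. It is *periodic* if the images of some ball under isometries cover it. All compact manifolds and all homogeneous manifolds are periodic, including the Stiefel, Grassmann, hyperbolic and SPD manifolds. It is *Hadamard* if it is simply connected and its sectional curvature satisfies $\sec\le0$.

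We use the standard comparison theorems (Petersen 2016; Bridson and Haefliger 1999). In a Hadamard manifold, balls are convex. If $\sec\ge-\beta^2$ on a ball, then distance functions $s$ from points of that ball satisfy $0\preceq\operatorname{Hess}s\preceq\beta\coth(\beta s)I$ within it, and smaller balls inside it have volume between the Euclidean value and the value for curvature $-\beta^2$. If $\sec\le-\beta^2$ on a ball, then the angles of triangles in it are at most their comparison angles in curvature $-\beta^2$.

**Notations.** We write $g(x)=\operatorname{grad}f(x,\omega)$, $\|Y\|_2=(\mathbb E_\omega\|Y\|^2)^{1/2}$ and $\sigma(x)=\|g(x)-\operatorname{grad}F(x)\|_2$. The initial point is $x_1$, and $r(x)=\operatorname{dist}(x_1,x)$. Balls $B(x,s)$ are closed. Paths are piecewise geodesic, $|\gamma|$ is the length of $\gamma$, and $P_\gamma$ is parallel transport along it. The positive constants $c,C$ may change from line to line.

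**Assumption 1.** $F(x_1)-\inf F\le\Delta$.

**Assumption 2.** Each sample is continuously differentiable and depends measurably on $\omega$. At each $x$, the vector $g(x)$ is square integrable with mean $\operatorname{grad}F(x)$.

**Assumption 3.** For every geodesic $\gamma$ in $\mathcal M$, from $x$ to $y$,

$$\|g(y)-P_\gamma g(x)\|_2\le L|\gamma|.\tag{2}$$

Assumption 2 contains no numerical bound on the variance. Assumption 3 is the mean-squared Lipschitz condition of Han and Gao for the exponential map and parallel transport. By the triangle inequality, (2) extends to all paths. By Jensen's inequality, $\operatorname{grad}F$ is $L$-Lipschitz. For smooth samples, (2) follows from

$$\|\operatorname{Hess}f(x,\omega)[u]\|_2\le L\|u\|\quad\text{for all }x\text{ and all }u\in T_x\mathcal M.\tag{3}$$

**Definition 1 (Complexity).** Fix $K\ge2$. In each round, a randomized algorithm chooses $K$ points based on earlier replies and receives the gradients of one fresh sample at those points. Its output $\tilde x$ is an *$\epsilon$-approximate solution* if $\mathbb E\|\operatorname{grad}F(\tilde x)\|^2\le\epsilon^2$. For $\sigma_1\in[0,\infty]$, let $N(\epsilon,\sigma_1)$ be the least number of rounds with which some algorithm achieves this on every problem satisfying Assumptions 1–3 and $\sigma(x_1)\le\sigma_1$.

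This is the multi-point oracle of Arjevani et al. (2023). Since $N(\epsilon,\sigma_1)$ is nondecreasing in $\sigma_1$, the strongest statements are upper bounds for $\sigma_1=\infty$ and lower bounds for $\sigma_1=0$. Constants in lower bounds may depend on $K$.

**Definition 2 (Noise radius).** Let $h(x)$ be the supremum of $\|g(x)\|_2/L$ over all problems satisfying Assumptions 2 and 3, and let $h(\mathcal M)=\sup_xh(x)$.

The noise radius is a length that depends only on the manifold, and $\sigma(x)\le Lh(x)$.

## 3 Algorithms

We use the recursion of Han and Gao with constant parameters.

**Algorithm 1: RSRM**

1. **Input:** step size $\eta$, momentum parameter $\rho$, integers $T_0,T$, initial point $x_1$.
2. Let $v_1$ be the mean of $T_0$ independent stochastic gradients at $x_1$.
3. For $t=1,\dots,T$, set $x_{t+1}=\operatorname{Exp}_{x_t}(-\eta v_t)$, draw one sample, and set
$$v_{t+1}=g(x_{t+1})+(1-\rho)P_t\big(v_t-g(x_t)\big),$$
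where $P_t$ is parallel transport along the step.
4. **Output:** $\tilde x$ drawn uniformly from $x_1,\dots,x_T$.

Step 2 is a single initial batch, which can be accumulated one sample at a time. Its cost is included in all our bounds. When $h(\mathcal M)<\infty$, the parameters below require no estimate of the noise level.

## 4 Convergence results

We begin with the constraints that a loop places on a stochastic gradient. Let $\gamma$ be a unit-speed loop at $x$, and let $P_s$ be parallel transport along it from $x$ to $\gamma(s)$. Set

$$\tau_\gamma=\int_0^{|\gamma|}P_s^{-1}\gamma'(s)\,ds\in T_x\mathcal M.$$

The pair $(P_\gamma,\tau_\gamma)$ describes the classical affine holonomy of the loop.

**Lemma 1 (Loop bounds).** Under Assumptions 2 and 3,

$$\|(P_\gamma-I)g(x)\|_2\le L|\gamma|,\qquad\|\langle\tau_\gamma,g(x)\rangle\|_2\le L|\gamma|^2/2.$$

**Theorem 1 (Variance from geometry).**

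(a) If $\mathcal M$ has a Euclidean factor, then $h(x)=\infty$ for all $x$. Otherwise $h(x)<\infty$ for all $x$. In the latter case, $h(\mathcal M)<\infty$ if $\mathcal M$ is periodic.

(b) If $\mathcal M$ is Hadamard, $d\ge2$, and $\sec\le-1/\ell^2$ on $B(x,\ell/2)$, then $h(x)\le C\sqrt d\,\ell$ for an absolute constant $C$.

The theorem also applies to a single deterministic function. Hence, if $h(\mathcal M)<\infty$ and every sample has an $L$-Lipschitz gradient, all sample gradients have norm at most $Lh(\mathcal M)$. Analyses of adaptive methods usually assume such a bound separately.

**Theorem 2 (Convergence of RSRM).** Suppose Assumptions 1–3 hold and, for some $S\ge\epsilon$,

$$\sigma(x)^2\le S^2\big(1+\epsilon^2r(x)^2/\Delta^2\big)\quad\text{for all }x.\tag{4}$$

Then Algorithm 1 returns an $\epsilon$-approximate solution with

$$T_0=\Big\lceil\frac{2S^2}{\epsilon^2}\Big\rceil,\qquad T=\Big\lceil\frac{512LS\Delta}{\epsilon^3}\Big\rceil,\qquad\rho=\frac{\epsilon^2}{512S^2},\qquad\eta=\frac{8\Delta}{T\epsilon^2}.$$

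In particular, if $\epsilon\le Lh(\mathcal M)<\infty$, then

$$N(\epsilon,\infty)\le\frac{512\,h(\mathcal M)L^2\Delta}{\epsilon^3}+\frac{4\,h(\mathcal M)^2L^2}{\epsilon^2}.\tag{5}$$

**Corollary 1 (Retractions and vector transports).** Suppose $\epsilon\le Lh(\mathcal M)<\infty$. Take a smooth retraction $\operatorname{Retr}$ and an isometric vector transport $\mathcal T_\xi$. Assume that $\mathcal T_\xi$ differs by $\mathcal O(\|\xi\|^2)$, locally uniformly, from parallel transport along the short geodesic from $x$ to $y=\operatorname{Retr}_x(\xi)$. Suppose Assumptions 1 and 2 hold and, for all $x$ and $\xi$,

$$F(y)\le F(x)+\langle\operatorname{grad}F(x),\xi\rangle+\tfrac L2\|\xi\|^2,\qquad\|g(y)-\mathcal T_\xi g(x)\|_2\le L\|\xi\|.$$

Then RSRM with this retraction and transport attains the bound (5).

The lower bounds hide a minimizer among many separated points. Comparing the volume of a ball with the information in one noisy query is an idea of Hamilton and Moitra (2021). Here the noise must also be the gradient of a smooth function, and it must conceal the signal when one sample is queried at several nearby points. We arrange this by building the signal and the noise from the same local basis.

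**Lemma 2 (Hard family).** For each $d\ge2$ and $K$ there is $c_0>0$ with the following property. Let $\mathcal M$ be Hadamard with $\sec\ge-\beta^2$. Put $R=\Delta/(8\epsilon)$ and choose $z_0$ with $r(z_0)=R$. Suppose that

$$\ell\le R/100,\qquad\sec\ge-1/\ell^2\text{ on }B(z_0,0.9R),\qquad\epsilon(\beta+1/\ell)\le c_0L.$$

Then there are problems $f_z$, indexed by $z\in B(z_0,R/100)$, with smooth samples, which satisfy Assumptions 1 and 2, inequality (3) and $\sigma(x_1)=0$, such that:

(i) $\|\operatorname{grad}F_z\|\ge2\epsilon$ outside $B(z,2\ell)$;

(ii) at any $K$ points, the Kullback–Leibler divergence of the reply under $f_z$ from the reply under $f_{z_0}$ is at most $\epsilon^2/(c_0L^2\ell^2)$.

Consequently, if $B(z_0,R/100)$ contains $m\ge4$ points at mutual distances at least $5\ell$, then

$$N(\epsilon,0)\ge\frac{c_0L^2\ell^2\log m}{4\epsilon^2}.\tag{6}$$

We can now state the two main results.

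**Theorem 3 (Dichotomy).** Fix $\mathcal M$, $L$ and $\Delta$. The following hold for all sufficiently small $\epsilon$.

(a) If $\mathcal M$ has a Euclidean factor, then $N(\epsilon,\infty)=\infty$, and $N(\epsilon,\sigma_1)=\Theta(L^2\Delta^2\epsilon^{-4})$ for each fixed finite $\sigma_1$.

(b) If $\mathcal M$ is periodic and has no Euclidean factor, then $N(\epsilon,\infty)=\mathcal O(L^2\Delta\epsilon^{-3})$.

(c) If the manifold in (b) is Hadamard, then $N(\epsilon,0)=\Omega(L^2\Delta\epsilon^{-3})$.

The constants in (b) and (c) depend on $\mathcal M$. RSRM attains the upper bounds.

**Theorem 4 (Complexity from the curvature profile).** Let $\lambda:[0,\infty)\to(0,\infty)$ be nondecreasing, concave and 1-Lipschitz, and let $b\ge1$. Suppose $\mathcal M$ is Hadamard, $d\ge2$, and at every point $x$,

$$-\frac{b^2}{\lambda(r(x))^2}\le\sec\le-\frac1{\lambda(r(x))^2}.$$

Then, for all sufficiently small $\epsilon$ and every $\sigma_1\in[0,\infty]$,

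$$N(\epsilon,\sigma_1)=\Theta\!\left(\frac{L^2\Delta}{\epsilon^3}\,\lambda\!\Big(\frac\Delta\epsilon\Big)\right).$$

The constants depend only on $d$, $b$ and $K$. RSRM attains the upper bound.

The formula is the usual rate $L\sigma\Delta\epsilon^{-3}$, with $\sigma$ replaced by $L$ times the radius of curvature at distance $\Delta/\epsilon$. That distance is how far a gradient flow can travel while its gradient norm exceeds $\epsilon$.

For $\alpha\in[0,1]$, the rotationally symmetric surface of curvature $-(1+r^2)^{-\alpha}$ satisfies the hypotheses with $\lambda(r)=(1+r)^\alpha$ and $b=\sqrt2$. Its optimal exponent is $3+\alpha$.

The gain over Euclidean space arises because Assumption 3 admits fewer problems on a curved manifold. On hyperbolic space it admits the losses $\log\cosh\operatorname{dist}(x,\omega)$, but not squared distances, whose Hessians are unbounded.

## 5 Examples

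We now compute the dependence on the dimension for three standard families. Constants in this section depend at most on $K$.

### 5.1 Grassmann manifold

Let $\mathcal G(k,n)$ be the manifold of $k$-dimensional subspaces of $\mathbb R^n$, with the Frobenius metric on horizontal lifts. For $n\ge3k$,

$$h(\mathcal G(k,n))\le\pi\sqrt{k/2}.$$

To see this, let $X$ and $Y$ be $n\times k$ orthonormal frames with $X^TY=0$. The closed geodesic $X\cos t+Y\sin t$, $t\in[0,\pi]$, has length $\pi\sqrt k$. Parallel transport along it is given by (Edelman, Arias, and Smith 1998)

$$U\mapsto(Y\cos t-X\sin t)Y^TU+(I-YY^T)U.$$

The final frame is $-X$, so in the frame $X$ we have $(P_\gamma-I)U=-2(I-YY^T)U$. For uniformly random $Y$, its mean square is $4\frac{n-2k}{n-k}\|U\|^2\ge2\|U\|^2$. Lemma 1 gives the claim. The bound (5) is therefore independent of the ambient dimension $n$.

### 5.2 Hyperbolic space

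Let $\mathbb H^d$ have curvature $-1$, with $d\ge2$. Theorem 1(b) gives a noise radius of order at most $\sqrt d$. Using that the noise is a gradient improves this exponentially.

**Theorem 5.** We have $c\log d\le h(\mathbb H^d)\le8(2+\log d)$. If $\epsilon\le c\min\{L,\Delta/\log d\}$, then

$$c\,\frac{L^2\Delta}{\epsilon^3}\le N(\epsilon,0)\le N(\epsilon,\infty)\le C\,\frac{L^2\Delta\log d}{\epsilon^3}.$$

In particular, the Euclidean lower bound $\Omega(L\sigma\Delta\epsilon^{-3})$ for variance at most $\sigma^2$ does not hold on $\mathbb H^d$ when $\sigma$ is much larger than $L\log d$.

### 5.3 SPD manifold

Give the $n\times n$ SPD matrices, $n\ge2$, the affine-invariant metric $\langle U,V\rangle_X=\operatorname{tr}(X^{-1}UX^{-1}V)$. This manifold is $\mathbb R\times\mathcal P_n$, where $\mathcal P_n$ consists of the matrices of determinant one. Theorem 3(a) applies to it, so its optimal exponent is 4. Fixing the determinant lowers the exponent.

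**Theorem 6.** We have $h(\mathcal P_n)=\Theta(\sqrt n)$. If $\epsilon\le c\min\{L,\Delta/\sqrt n\}$, then on $\mathcal P_n$, for every $\sigma_1\in[0,\infty]$,

$$N(\epsilon,\sigma_1)=\Theta\big(\sqrt n\,L^2\Delta\,\epsilon^{-3}\big).$$

The variance bound applies on each slice of constant determinant. To obtain $\mathcal O(\epsilon^{-3})$ on the full SPD manifold, it thus suffices to assume a uniform variance bound for one scalar, $\operatorname{tr}(X^{-1}g(X))$.

## 6 Conclusion

Under global mean-squared smoothness, the bounded-variance assumption is redundant on a periodic manifold exactly when there is no Euclidean factor. For the multi-point oracle, RSRM has the optimal rate on all periodic Hadamard manifolds and on the manifolds of Theorem 4, where the curvature determines the exponent. We have not closed the factor $\log d$ in the complexity on $\mathbb H^d$. We also do not claim that Theorem 3(b) is tight outside the Hadamard case.

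---

# Supplementary Material

## A Proof of Lemma 1

The first bound is (2) for a loop. For the second, the derivative of $f(\gamma(s),\omega)$ integrates to zero, so

$$\langle\tau_\gamma,g(x)\rangle=\int_0^{|\gamma|}\big\langle P_sg(x)-g(\gamma(s)),\gamma'(s)\big\rangle\,ds.\tag{7}$$

The integrand has $\|\cdot\|_2$-norm at most $Ls$. Minkowski's inequality gives the result. ∎

## B Proof of Theorem 1

**(a)** On $\mathbb R\times\mathcal N$, let $s$ be the first coordinate and $Z$ a standard Gaussian. For every $A$, the sample $f=AZs$ has a parallel gradient with $\|g(x)\|_2=|A|$. Hence $h(x)=\infty$.

Conversely, suppose a unit vector $v\in T_x\mathcal M$ satisfies $P_\gamma v=v$ and $\langle\tau_\gamma,v\rangle=0$ for every loop at $x$. By the first condition, $V(y)=P_\gamma v$ does not depend on the path $\gamma$ from $x$ to $y$. The field $V$ is smooth, because in each normal ball it is obtained by radial transport. It is parallel along every geodesic, so $\nabla V=0$.

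By the second condition, $\phi(y)=\int_\gamma\langle V,\gamma'\rangle$ is also independent of the path, and $\operatorname{grad}\phi=V$. The flow $\Phi_s$ of $V$ is complete, consists of isometries, and increases $\phi$ by $s$. Therefore $(s,y)\mapsto\Phi_s(y)$ is an isometry from $\mathbb R\times\phi^{-1}(0)$ onto $\mathcal M$. This is the classical splitting by an affine function (Innami 1982).

If there is no Euclidean factor, no such $v$ exists. Since $T_x\mathcal M$ has finite dimension, finitely many loops $\gamma_i$ already exclude every nonzero vector. By equivalence of norms,

$$\|v\|\le C\sum_i\big(\|(P_{\gamma_i}-I)v\|+|\langle\tau_{\gamma_i},v\rangle|\big)\quad\text{for all }v\in T_x\mathcal M.\tag{8}$$

Taking $v=g(x)$ and applying Lemma 1 gives $h(x)<\infty$. The function $h$ is invariant under isometries and, by (2), is 1-Lipschitz. It is therefore bounded on a periodic manifold.

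**(b)** We first show that each vector is moved by a short loop. Let $u_1\in T_x\mathcal M$ be a unit vector. Since $d\ge2$, the intermediate value theorem gives an equilateral geodesic triangle of side $\ell/2$ whose first side leaves $x$ in direction $u_1$. Call its perimeter $\gamma$.

The triangle lies in $B(x,\ell/2)$. Its angles are thus at most $\alpha_0<\pi/3$, the angle of an equilateral triangle of side $1/2$ in $\mathbb H^2$.

Let $u_2,u_3$ be the directions of the other two sides, transported backwards along $\gamma$ to $x$, and let $u_4=P_\gamma^{-1}u_1$. The consecutive angles in the sequence $u_1,-u_2,u_3,-u_4$ are the angles of the triangle. Hence $\angle(u_1,u_4)\ge\pi-3\alpha_0$, and $\|(P_\gamma-I)u_1\|\ge c$ for an absolute constant $c$.

Now let $Z$ be a scalar function of $\omega$ with $\|Z\|_2=1$, and set $w=\mathbb E[Zg(x)]$. If $w\ne0$, take $u_1=w/\|w\|$. The Cauchy–Schwarz inequality and Lemma 1 give

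$$c\|w\|\le\|(P_\gamma-I)w\|\le3L\ell/2.$$

Choosing $Z$ proportional to $\langle g(x),e\rangle$ shows that $\|\langle g(x),e\rangle\|_2\le CL\ell$ for every unit vector $e$. Sum the squares over an orthonormal basis. ∎

## C Proofs of Theorem 2 and Corollary 1

The argument follows Han and Gao (2020), except that we retain the negative term in the descent inequality and use it to absorb the growth of the variance. Set

$$s_t=v_t-\operatorname{grad}F(x_t),\qquad e_t=\mathbb E\|s_t\|^2,\qquad D=\sum_{t=1}^T\mathbb E\|v_t\|^2.$$

These second moments are finite by induction, since $\|g(x)\|_2\le\|g(x_1)\|_2+Lr(x)$. With $\bar g=g-\operatorname{grad}F$, the update reads

$$s_{t+1}=(1-\rho)P_ts_t+\rho\,\bar g(x_{t+1})+(1-\rho)\big(\bar g(x_{t+1})-P_t\bar g(x_t)\big).$$

The last two terms have conditional mean zero, and centring does not increase the left side of (2). Therefore

$$e_{t+1}\le(1-\rho)e_t+2\rho^2\,\mathbb E\sigma(x_{t+1})^2+2L^2\eta^2\,\mathbb E\|v_t\|^2.$$

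By Cauchy–Schwarz, $\mathbb E\,r(x_t)^2\le\eta^2TD$ for $t\le T+1$. Also $e_1\le S^2/T_0\le\epsilon^2/2$. Unrolling the recursion, summing, and using (4), we obtain

$$\sum_{t=1}^Te_t\le\frac{T\epsilon^2}2+2\rho S^2T+\Big(\frac{2\rho S^2\epsilon^2\eta^2T^2}{\Delta^2}+\frac{2L^2\eta^2}\rho\Big)D.$$

The parameters satisfy $\eta T=8\Delta/\epsilon^2$ and $\eta\le\epsilon/(64LS)$. Each term in the parentheses is thus at most $1/4$, and

$$\sum_{t=1}^Te_t\le\Big(\frac12+\frac1{256}\Big)T\epsilon^2+\frac D2.\tag{9}$$

Since $L\eta\le1/2$, smoothness of $F$ gives

$$F(x_{t+1})\le F(x_t)-\frac\eta2\|\operatorname{grad}F(x_t)\|^2-\frac\eta4\|v_t\|^2+\frac\eta2\|s_t\|^2.$$

Summing and applying (9) yields

$$\sum_{t=1}^T\mathbb E\|\operatorname{grad}F(x_t)\|^2\le\frac{2\Delta}\eta-\frac D2+\sum_{t=1}^Te_t\le\Big(\frac14+\frac12+\frac1{256}\Big)T\epsilon^2\le T\epsilon^2.$$

This proves the first claim. The choice $S=Lh(\mathcal M)$ gives (5).

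For the corollary, divide a geodesic $\gamma$ into $j$ equal pieces. For large $j$, consecutive division points are joined by retraction steps of norm $(1+o(1))|\gamma|/j$, uniformly over the pieces. The transported Lipschitz inequality and isometry bound $\|g\|_2$ at these points uniformly in $j$. Replacing $\mathcal T$ by parallel transport therefore costs $\mathcal O(j^{-2})$ per piece. Summing and letting $j\to\infty$ proves (2).

It follows that $\sigma(x)\le Lh(\mathcal M)$ everywhere. The proof above now applies with $\operatorname{Retr}$ and $\mathcal T$, and with the distance term in (4) omitted. ∎

## D Proof of Lemma 2

We construct the functions in units where $\ell=1$, so that $R\ge100$. Constants depend only on $d$ and $K$.

**Step 1: moving the minimizer.** Let $D_z=(1+\operatorname{dist}(\cdot,z)^2)^{1/2}$. This function is smooth and 1-Lipschitz, and $\|\operatorname{grad}D_z\|\ge2/\sqrt5$ outside $B(z,2)$. Hessian comparison gives $0\preceq\operatorname{Hess}D_z\preceq(1+\beta)I$ everywhere, and $\operatorname{Hess}D_z\preceq2I$ on $B(z_0,0.9R)$.

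Choose a smooth radial cutoff $\chi$ with values in $[0,1]$ that equals 1 on $B(z_0,R/4)$, vanishes outside $B(z_0,R/2)$, and satisfies $\|\operatorname{grad}\chi\|\le5/R$ and $\|\operatorname{Hess}\chi\|\le C/R$. Put

$$w_z=\chi\,(D_z-D_{z_0}).$$

We have $|D_z-D_{z_0}|\le R/100$. At a point outside $B(z_0,R/4)$, the gradients of $D_z$ and $D_{z_0}$ have norms in $[0.999,1]$. By Euclidean angle comparison they form an angle of at most $\arcsin(1/25)$. Thus $\|\operatorname{grad}w_z\|\le0.1$ there. Inside $B(z_0,R/4)$ we have $D_{z_0}+w_z=D_z$. Consequently

$$\|\operatorname{grad}(D_{z_0}+w_z)\|\ge0.8\quad\text{outside }B(z,2).\tag{10}$$

Moreover, $w_z$ is 2-Lipschitz and $\|\operatorname{Hess}w_z\|\le C$.

**Step 2: a local basis.** For $\delta\le1/4$, choose a maximal $\delta$-separated set of points $p$ in $B(z_0,0.7R)$. By volume comparison, any point lies in at most $C$ of the balls $B(p,2\delta)$.

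Let $\zeta_p$ be a nonnegative smooth radial bump that equals 1 on $B(p,\delta)$ and is supported in $B(p,2\delta)$, obtained by scaling one fixed profile. Fix a smooth function $\mu\ge1/2$ with $\mu(s)=s$ for $s\ge1$, and put $\psi_p=\zeta_p/\mu(\sum_q\zeta_q)$. Then

$$\sum_p\psi_p=1\text{ on }B(z_0,0.7R),\qquad\|\nabla^j\psi_p\|\le C\delta^{-j}\quad(j=0,1,2).$$

For an orthonormal basis $e_{p,1},\dots,e_{p,d}$ at $p$, define

$$q_{p,0}=1,\qquad q_{p,i}(x)=\operatorname{dist}\big(x,\operatorname{Exp}_p(-e_{p,i})\big)-1.$$

For $i\ge1$, we have $q_{p,i}(p)=0$, $\operatorname{grad}q_{p,i}(p)=e_{p,i}$, and $\|\operatorname{Hess}q_{p,i}\|\le3$ on $B(p,2\delta)$. For a coefficient array $\theta$, let

$$\Lambda\theta=\sum_{p,i}\theta_{p,i}\,\psi_p\,q_{p,i}.$$

Set $\theta^z_{p,0}=w_z(p)$ and $\theta^z_{p,i}=\langle\operatorname{grad}w_z(p),e_{p,i}\rangle$. Since $w_z$ is supported where the $\psi_p$ sum to one,

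$$\Lambda\theta^z-w_z=\sum_p\psi_p\Big(\sum_i\theta^z_{p,i}q_{p,i}-w_z\Big).$$

Each parenthesis vanishes at $p$ together with its gradient, and its Hessian is bounded by $C$ on $B(p,2\delta)$. Hence $\|\nabla^j(\Lambda\theta^z-w_z)\|\le C\delta^{2-j}$ for $j=0,1,2$. Fix $\delta=\delta(d)$ so that the errors for $j=0,1$ are at most $0.3$.

Define $\phi_z=D_{z_0}+\Lambda\theta^z$ and $\xi=\Lambda Z$, where $Z$ is a standard Gaussian array. By (10), $\|\operatorname{grad}\phi_z\|\ge1/2$ outside $B(z,2)$. Also,

$$\phi_z(x_1)-\inf\phi_z\le2R,\qquad\|\operatorname{Hess}\phi_z\|\le C(1+\beta),\qquad\mathbb E\|\operatorname{Hess}\xi\|^2\le C,$$

and $\xi$ vanishes near $x_1$.

**Step 3: information in one reply.** Fix query points $y_1,\dots,y_K$. We claim that there is an array $\theta'$ with $\|\theta'\|^2\le C$ such that $\Lambda\theta'$ and $\Lambda\theta^z$ have the same gradients at these points.

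Only the indices in $I_j=\{p:\operatorname{dist}(p,y_j)\le2\delta\}$ matter at $y_j$. Set all coefficients outside $\bigcup_jI_j$ to zero, which leaves at most $C$ coefficients. Those with $i\ge1$ are bounded by 2.

To treat $i=0$, join two queries when their sets $I_j$ intersect. The queries and net points of one connected component form a set of diameter at most $4K\delta\le K$. There are two cases.

- Some query of the component lies outside the interior of $B(z_0,0.7R)$. Then $w_z$ vanishes at that query, so the coefficients $w_z(p)$ of the component are bounded by $2K$.
- All its queries lie in that interior. Subtract one of its values $w_z(p)$ from all its coefficients with $i=0$. They are then bounded by $2K$. The queried gradients do not change, because $\sum_p\psi_p=1$ near these queries and different components use disjoint indices.

This proves the claim. Since $\theta^{z_0}=0$, data processing shows that, for any scalar $a$, the reply for $a\phi_z+\xi$ has divergence at most

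$$\mathrm{KL}\big(\mathcal N(a\theta',I)\,\|\,\mathcal N(0,I)\big)\le Ca^2$$

from the reply for $a\phi_{z_0}+\xi$.

**Step 4: scaling and Fano's inequality.** Return to the original metric, multiplying $\phi_z$ by $\ell$ and $\xi$ by $\ell^2$. Define

$$f_z=4\epsilon\phi_z+c_1L\xi.$$

The initial gap is at most $8\epsilon R=\Delta$, and (i) holds. Inequality (3) holds with constant $C\epsilon(\beta+1/\ell)+Cc_1L$. This is at most $L$ when $c_1$ and $c_0$ are small. Step 3 bounds the divergence by $C\epsilon^2/(c_1L\ell)^2$, which gives (ii) after decreasing $c_0$.

Choose $z$ uniformly from the $m$ separated points. By (i) and Markov's inequality, an $\epsilon$-approximate solution lies in $B(z,2\ell)$ with probability at least $3/4$. These balls are disjoint. By Fano's inequality, the mutual information between $z$ and the transcript is at least

$$\tfrac34\log m-\log2\ge\tfrac14\log m.$$

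This information is at most the average divergence of the transcript from its law under $f_{z_0}$. After $N$ rounds, the chain rule and (ii) bound that divergence by $N\epsilon^2/(c_0L^2\ell^2)$. This proves (6). ∎

## E Proof of Theorem 3

**(a)** By (2), $\sigma(x)\le\sigma_1+Lr(x)$. Thus (4) holds with $S=\epsilon+\sigma_1+L\Delta/\epsilon$, and Theorem 2 gives the upper bound.

For the lower bound, let $s$ be the Euclidean coordinate, with $s(x_1)=0$. Put $\theta_0=8\epsilon^2/\Delta$ and consider

$$f=-4\epsilon s+\tfrac12\big(\theta+\tfrac L2Z\big)s^2,\qquad\theta\in\{\theta_0,3\theta_0\},$$

where $Z$ is standard Gaussian. If $\epsilon^2\le L\Delta/48$, both problems satisfy Assumptions 1–3 with $\sigma(x_1)=0$.

The two sets $\{|\theta s-4\epsilon|<2\epsilon\}$ are disjoint. A successful algorithm therefore identifies $\theta$ with probability at least $3/4$ under each hypothesis. By Pinsker's inequality, the divergence between the laws of its $N$ samples is at least $1/2$. This divergence equals $8N\theta_0^2/L^2$, so

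$$N\ge\frac{L^2\Delta^2}{1024\,\epsilon^4}.$$

For $\sigma_1=\infty$, apply the same argument to $f=\theta_0s^2/2+(\pm4\epsilon+AZ)s$. The divergence per sample is $32\epsilon^2/A^2$, which tends to zero as $A\to\infty$.

**(b)** Combine Theorem 1(a) with (5).

**(c)** Here $d\ge2$, and periodicity bounds the curvature. We first show that balls grow exponentially. For universal covers of compact manifolds this goes back to Avez (1970). The following argument covers all periodic manifolds in (c). Its constants depend on $\mathcal M$.

Loops in a Hadamard manifold are determined by their vertices, and $P_\gamma,\tau_\gamma$ depend continuously on them. Inequality (8) therefore persists, with a larger constant, when the common base point and the other vertices move in small balls.

Let $\phi$ be smooth with $\|\operatorname{grad}\phi\|=1$ on a ball containing all these loops. Apply (8) to its gradient at the base point. Integrating the Hessian along the loops and using (7) gives

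$$1\le C\sum_i\int_{\gamma_i}\|\operatorname{Hess}\phi\|.$$

Average this inequality over independent uniform choices of the vertices in their balls. The point at fraction $t$ of an edge has a density bounded uniformly in $t$. Indeed, for $t\ge1/2$ and a fixed initial vertex $x$, the map $y\mapsto\operatorname{Exp}_x(t\operatorname{Exp}_x^{-1}y)$ is a diffeomorphism whose Jacobian is bounded below on compact sets. For $t\le1/2$, exchange the endpoints.

By periodicity, we obtain a radius $D_0$ such that

$$\int_{B(x,D_0)}\|\operatorname{Hess}\phi\|\ge c\tag{11}$$

for every $x$ and every smooth $\phi$ with unit gradient on that ball.

Apply (11) to $\phi=r$ when $r(x)>D_0$. Convexity gives $\|\operatorname{Hess}r\|\le\operatorname{div}\operatorname{grad}r$. Let $V(s)=\operatorname{vol}B(x_1,s)$, and integrate (11) over $D_0<r(x)\le s$. Balls of radius $D_0$ have bounded volume, so Fubini's theorem and the divergence theorem give

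$$c\big(V(s)-V(D_0)\big)\le\int_{B(x_1,s+D_0)}\operatorname{div}\operatorname{grad}r=V'(s+D_0).$$

Hence $V(s+D_0+1)\ge(1+c)V(s)$ for large $s$. By periodicity, all balls of large radius $s$ have volume at least $e^{cs}$.

Choose $\beta>0$ with $\sec\ge-\beta^2$, and use Lemma 2 with $\ell=1/\beta$. The balls of radius $5\ell$ around a maximal $5\ell$-separated subset of $B(z_0,R/100)$ cover that ball and have bounded volume. Thus $\log m\ge cR=c\Delta/(8\epsilon)$ for small $\epsilon$, and (6) proves the claim. ∎

## F Proof of Theorem 4

**Upper bound.** Write $r=r(x)$. Since $\lambda$ is 1-Lipschitz, the curvature on $B(x,\lambda(r))$ is at most $-1/(2\lambda(r))^2$. Theorem 1(b) gives $\sigma(x)\le C\sqrt d\,L\lambda(r)$. By monotonicity and concavity,

$$\lambda(r)\le\lambda(\Delta/\epsilon)\max\{1,\epsilon r/\Delta\}.$$

So (4) holds with $S=C\sqrt d\,L\lambda(\Delta/\epsilon)$. For small $\epsilon$, we have $S\ge\epsilon$ and $\lambda(\Delta/\epsilon)\le2\Delta/\epsilon$. Both $T$ and $T_0$ in Theorem 2 are then at most a constant times $L^2\Delta\lambda(\Delta/\epsilon)\epsilon^{-3}$.

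**Lower bound.** Take $R=\Delta/(8\epsilon)\ge\lambda(0)$, so that $\lambda(R)\le2R$, and choose $z_0$ as in Lemma 2. On $B(z_0,0.9R)$, concavity gives

$$\lambda(R)/10\le\lambda(r)\le2\lambda(R).$$

For small $\epsilon$, Lemma 2 therefore applies with $\beta=b/\lambda(0)$ and $\ell=\lambda(R)/(10^4b)\le R/5000$.

Consider the plane of constant curvature $-1/(2\lambda(R))^2$. By angle comparison, geodesic polar coordinates map its disc of radius $R/100$ into $B(z_0,R/100)$ without decreasing distances. Comparing areas, a maximal $5\ell$-separated subset of that disc has size

$$m\ge\frac{\sinh^2A}{\sinh^2A'},\qquad A=\frac R{400\lambda(R)},\qquad A'=\frac{5\ell}{4\lambda(R)}\le\frac A{10}.$$

We have $\sinh A/\sinh A'\ge\max\{A/A',e^{A-A'}\}$. Hence $m\ge100$ and $\log m\ge A$. Inequality (6) gives $N(\epsilon,0)\ge cL^2R\lambda(R)/\epsilon^2$. Finally, $\lambda(R)\ge\lambda(\Delta/\epsilon)/8$. ∎

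## G Proof of Theorem 5

**Upper bound on the noise radius.** Fix $x$ and write $a=g(x)$. Let $\theta$ be uniform on the unit sphere of $T_x\mathbb H^d$, and let $\Pi_\theta$ project onto $\theta^\perp$. Put $R=2+\log d$ and

$$u(\theta)=f(\operatorname{Exp}_x(R\theta),\omega)-f(x,\omega).$$

Write the radial transport of $g(\operatorname{Exp}_x(R\theta))$ to $x$ as $a+w(\theta)$, and write $u(\theta)=R\langle a,\theta\rangle+q(\theta)$. For each $\theta$, (2) gives

$$\|w(\theta)\|_2\le LR,\qquad\|q(\theta)\|_2\le LR^2/2.$$

The Jacobi fields of $\mathbb H^d$ show that the spherical gradient of $u$ is $\nabla_Su=\sinh R\;\Pi_\theta(a+w(\theta))$. Integration by parts on the sphere gives $\mathbb E_\theta\nabla_Su=(d-1)\mathbb E_\theta[u\theta]$. Substituting both expressions, we obtain

$$(\sinh R-R)\Big(1-\frac1d\Big)a=(d-1)\,\mathbb E_\theta[q\theta]-\sinh R\;\mathbb E_\theta[\Pi_\theta w].$$

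By Cauchy–Schwarz, $\|\mathbb E_\theta[q\theta]\|^2\le\mathbb E_\theta[q^2]/d$. Also $R\le2\sqrt d$ and $\sinh R\ge3d\ge2R$. Taking mean-square norms yields

$$\frac{\sinh R}4\,\|a\|_2\le\frac{\sqrt d\,LR^2}2+LR\sinh R\le2LR\sinh R.$$

Thus $h(\mathbb H^d)\le8R$. The complexity upper bound follows from Theorem 2 with $S=8LR$.

**Lower bound on the noise radius.** Use coordinates $(t,y)\in\mathbb R\times\mathbb R^{d-1}$ with metric $dt^2+e^{2t}\|dy\|^2$. In the orthonormal frame $E_0=\partial_t$, $E_i=e^{-t}\partial_{y_i}$, the Hessian of a function $\phi$ has entries

$$H_{00}=\phi_{tt},\qquad H_{0i}=\partial_t(E_i\phi),\qquad H_{ij}=E_iE_j\phi+\delta_{ij}\phi_t.\tag{12}$$

The function $t$ shows that $h(\mathbb H^d)\ge1$, so we may assume $s=(\log d)/8\ge1$. Fix a smooth bump $\zeta$ with values in $[0,1]$, support in $[-1,1]$ and $\zeta(0)=1$. Let $k=d^{1/4}$, let $J$ be uniform on $\{1,\dots,d-1\}$, and define, with an independent uniform sign,

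$$f=\pm\,s\,\zeta(t/s)\,\frac{e^t}k\,\sin(ky_J).$$

On its support, $d^{1/8}\le ke^{-t}\le d^{3/8}$. Also $s\le d^{1/8}$. Therefore $f_t$, $f_{tt}$ and $H_{0J}$ are bounded by an absolute constant, while $|E_JE_Jf|\le\sqrt d$. By (12),

$$\|\operatorname{Hess}f[u]\|\le C\|u\|+\sqrt d\,|u_J|.$$

Averaging the square over $J$ gives (3) with an absolute constant. The gradient at $(0,0)$ has norm $s$, so $h(\mathbb H^d)\ge c\log d$.

**Lower bound on the complexity.** On $\mathbb H^2$, apply Lemma 2 with $\beta=\ell=1$ and smoothness constant $L'=L/h(\mathbb H^2)$. Comparing areas gives $\log m\ge c\Delta/\epsilon$, and hence a lower bound $cL^2\Delta\epsilon^{-3}$.

Compose these samples with the map $(t,y)\mapsto(t,y_1)$ from $\mathbb H^d$ to $\mathbb H^2$. Gradient norms are preserved, and each query can be simulated on $\mathbb H^2$. By (12), the new Hessian consists of the old Hessian and an additional block $f_tI$. Since $\|f_t\|_2\le L'h(\mathbb H^2)=L$, inequality (3) holds. The lower bound therefore transfers to $\mathbb H^d$. ∎

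## H Proof of Theorem 6

Let $m=\lfloor n/2\rfloor$. By homogeneity, we may take $x_1=I$.

**Upper bounds.** Let $A$ be symmetric and traceless, and let $\det M_0=1$. With $M(t)=M_0e^{tA}$, the curve $M(t)M(t)^T$ is a geodesic of speed $2\|A\|_F$, and $M(t)UM(t)^T$ is parallel along it. Thus, if a rotation $Q$ is a product of such exponentials, there is a loop at $I$ with holonomy $U\mapsto QUQ^T$.

The planar rotation $J$ through $\pi/2$ is such a product. To see this, note that a product of two non-commuting elements of $\mathcal P_2$ has a nontrivial rotation in its polar decomposition. That rotation is a product of three elements of $\mathcal P_2$. Continuity and inversion give all small rotations, and powers give $J$.

Repeat this loop in $m$ diagonal blocks. We obtain a loop of length $C\sqrt m$ with $Q=\operatorname{diag}(J,\dots,J)$, followed by an entry 1 if $n$ is odd. Every orthogonal conjugate $Q'$ of $Q$ arises from a loop of the same length.

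For a uniformly random conjugate, the quadratic form $\mathbb E\|Q'UQ'^T-U\|_F^2$ is invariant under the orthogonal group. That group acts irreducibly on traceless symmetric matrices, so the form is a multiple of $\|U\|_F^2$. On this space, the map $U\mapsto QUQ^T$ has trace

$$\tfrac12\big((\operatorname{tr}Q)^2+\operatorname{tr}Q^2\big)-1<0.$$

The multiple is therefore at least 2. Lemma 1 gives $h(\mathcal P_n)\le C\sqrt n$. Theorem 2 with $S=C\sqrt n\,L$ gives the complexity upper bound in the stated range.

**Lower bounds.** Partition matrices into $m$ diagonal blocks of size two and, if necessary, a final block of size one. For $i\le m$, let

$$S_i(X)=X_{ii}-X_{i,<i}\,X_{<i,<i}^{-1}\,X_{<i,i}.$$

Given smooth functions $\phi_i$ on $\mathcal P_2$, extend them to $2\times2$ SPD matrices by scale invariance, and set $f(X)=\sum_i\phi_i(S_i(X))$.

We compute the derivatives of $f$ at $I$. This suffices, because lower block-triangular matrices $M$ of determinant one act transitively by isometries, and $S_i(MXM^T)=M_{ii}S_i(X)M_{ii}^T$. Expansion gives

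$$\log S_i(e^{tU})=tU_{ii}+\frac{t^2}2\Big(\sum_{j>i}U_{ij}U_{ji}-\sum_{j<i}U_{ij}U_{ji}\Big)+\mathcal O(t^3).$$

Let $G_i=\operatorname{grad}\phi_i(I)$, with $G_{m+1}=0$ for a final block of size one. Then $\operatorname{grad}f=\operatorname{diag}(G_i)$, and

$$(\operatorname{Hess}f[U])_{ii}=\operatorname{Hess}\phi_i[U_{ii}],\qquad(\operatorname{Hess}f[U])_{ij}=\tfrac12(G_iU_{ij}-U_{ij}G_j)\quad(i<j).$$

If the $\phi_i$ are random and satisfy (3) with constant $L'$, then $\|G_i\|_2\le L'h(\mathcal P_2)$. Hence $f$ satisfies (3) with constant $CL'$, independently of $n$. Choose $L'=L/C$.

The surface $\mathcal P_2$ has constant curvature $-1/2$. Apply Lemma 2 to it with $\beta=\ell=1$ and parameters

$$L',\qquad\epsilon'=\epsilon/\sqrt m,\qquad\Delta'=\Delta/m.$$

In the stated range of $\epsilon$, its hypotheses hold. Comparing areas gives a 5-separated index set $\mathcal Z$ with $|\mathcal Z|\ge4$ and $\log|\mathcal Z|\ge c\Delta/(\epsilon\sqrt m)$.

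Draw $z_1,\dots,z_m$ independently and uniformly from $\mathcal Z$. In every round, let the $\phi_i$ be independent samples of the problems $f_{z_i}$. The resulting problem on $\mathcal P_n$ satisfies Assumptions 1–3 with $\sigma(x_1)=0$. Its replies are determined by the replies of the $m$ component problems.

The squared gradient norm is the sum of the component squared norms. For an $\epsilon$-approximate solution $\tilde X$, property (i) thus shows that $S_i(\tilde X)$, scaled to determinant one, identifies $z_i$ with error probability at most $1/4$ on average over $i$.

Since the $z_i$ are independent, their joint mutual information with the transcript is at least the sum of the individual mutual informations. Fano's inequality and property (ii) give

$$\frac m4\log|\mathcal Z|\le Nm\,\frac{\epsilon'^2}{c_0L'^2}.$$

Therefore $N(\epsilon,0)\ge c\sqrt m\,L^2\Delta\epsilon^{-3}$. Comparing this with (5) as $\epsilon\to0$ also gives $h(\mathcal P_n)\ge c\sqrt n$. ∎
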